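\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Non-Asymptotic Confidence Radii in High-Dimensional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals around a debiased estimator, whether it comes from the LASSO or from a neural network, can be made valid in finite dimensions by calibrating them on $l$ ground truth signals. Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut gave such a construction and asked how sharp the radii can be for a given amount of data. Their radii, like those of conformal risk control, give up a part of order $1/l$ of the significance level $\alpha$ to guard against an unseen bad signal. We show that this fixed price can be avoided. Our radius has coverage $1-\alpha$ for every estimator and every signal distribution as soon as $(l+1)\alpha\ge1$. For atomless errors, its root mean square coverage error is $O(v/\sqrt l)$ with no additive term, where $v$ measures how much the coverage varies from signal to signal. Both the rate and the threshold on $l$ are optimal. No rule that improves conformal risk control uniformly, including the recent one of Bai and Ramdas, satisfies such a bound in all models. Since $v$ can vanish in high dimensions, a fixed calibration set, such as $19$ signals at level $95\%$, can give asymptotically exact intervals without any loss of distribution-free validity.
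\end{abstract}

\section{Introduction}

In medical imaging and other inverse problems, a signal with many components is reconstructed from few noisy measurements, and each reconstructed value should come with an error bar. The debiased LASSO \cite{zhang,javanmard,vandegeer} provides one by splitting the error into a \textbf{Gaussian} term and a \textbf{remainder} that disappears asymptotically. In finite dimensions, and for learned reconstructions, the remainder may be as large as the Gaussian term.

Hoppe et al.\ \cite[Theorem 2]{hoppe} restored validity by estimating the mean and variance of the remainder from $l$ ground truth signals. Their intervals are conservative. In their sparse regression experiments at level $95\%$, the hit rates are essentially $100\%$ and the radii are about twice the Gaussian-adjusted ones. They left open the question of sharpness for a given amount of data.

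Conformal methods give part of the answer. Split conformal prediction \cite{vovkbook} is valid in the same setting and finds the right radius as $l\to\infty$. Conformal risk control (CRC) \cite{crc,lee} can also average over noise realizations or pixels, which reduces the fluctuation of the radius. However, CRC works at the level $\alpha-(1-\alpha)/l$ in place of $\alpha$, even when all signals behave in exactly the same way. When ground truth is scarce and the dimension is large, this correction becomes the dominant error; see Table \ref{tab}. Bai and Ramdas \cite{bai} recently improved CRC uniformly, but we will see that no uniform improvement removes the term of order $1/l$ in general.

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
number of calibration signals $l$ & 19 & 20 & 25 & 50 & 100\\
\midrule
Hoppe et al.\ \cite{hoppe}, infimum over $\gamma$ & undefined & undefined & 1.240 & 1.082 & 1.037\\
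conformal risk control \cite{crc,lee} & $\infty$ & 1.414 & 1.215 & 1.077 & 1.035\\
Theorem \ref{thm:main} & 1 & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{Radius divided by the oracle radius for $\alpha=0.05$ and a vanishing remainder. The last two rows average exactly over the noise. The entries come from the closed formulas in Section \ref{sec:compare}.}
\label{tab}
\end{table}

This term looks unavoidable, because $l$ samples cannot exclude bad signals of probability $p\ll1/l$. But such signals add only $p$ to the miscoverage, and they do enter the calibration set with probability about $lp$. It should therefore suffice to pay the correction of order $1/l$ \emph{only when a bad signal has been observed}. We turn this idea into a rule that is valid for all distributions. Informally, the main result reads as follows; the precise statement is in Section \ref{sec:main}.

\begin{theorem}[Informal Version]
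Let $b^{(i)}=Ax^{(i)}+\varepsilon^{(i)}$ with i.i.d.\ signals and Gaussian noise, and let $\hat x^u$ be the debiased version of an arbitrary estimator. From $l\ge1/\alpha-1$ signals one can compute a radius $\hat r$ such that
\[
\PP\left(|(\hat x^u)^{(l+1)}_j-x^{(l+1)}_j|\le\hat r\right)\ge1-\alpha .
\]
Given the calibration data, the coverage differs from $1-\alpha$ by $O(v/\sqrt l)$, where $v$ is the standard deviation of the coverage across signals. No valid rule has a better rate.
\end{theorem}

\textbf{Contributions.}
\begin{enumerate}
\item We construct \textbf{valid confidence radii without a fixed finite-sample correction} (Theorem \ref{thm:main}). Coverage holds under weaker assumptions than in \cite{hoppe}, and the coverage error is $O(v/\sqrt l)$. The rule does not need to know $v$.
\item We bound $v$ in \textbf{high dimensions} (Theorem \ref{thm:highdim}). For the hit rate over all $N$ pixels and weakly correlated Gaussian errors, the coverage error is $O((lN)^{-1/2})$, while that of CRC stays of order $1/l$.
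\item We prove \textbf{matching lower bounds} for every valid radius (Theorem \ref{thm:lower}), which answers the sharpness question of \cite{hoppe}. The radius of \cite{hoppe}, split conformal prediction, CRC and all uniform improvements of CRC miss the optimal rate (Theorem \ref{thm:earlier}).
\end{enumerate}

\section{Background and Problem Formulation}\label{sec:background}

We use the model of \cite{hoppe}. A signal $x\in\CC^N$ is drawn from an unknown distribution $\Q$ and observed through $b=Ax+\varepsilon$, where $A\in\CC^{m\times N}$ and $\varepsilon\sim\mathcal{CN}(0,\sigma^2I_{m\times m})$ is independent of $x$. The matrix $A$, the noise level $\sigma>0$, a correction matrix $M\in\CC^{N\times N}$ and a measurable estimator $\hat X:\CC^m\to\CC^N$ are fixed and known. A learned estimator is trained on separate data, on which we condition. With $\hat x=\hat X(b)$ and $\hat\Sigma=A^*A/m$, the debiased estimator $\hat x^u=\hat x+\frac1mMA^*(b-A\hat x)$ has the error
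\[
Z(x,\varepsilon):=\hat x^u-x=\underbrace{MA^*\varepsilon/m}_{=:W}+\underbrace{(M\hat\Sigma-I_{N\times N})(x-\hat x)}_{=:R}.
\]
Here $W_j\sim\mathcal{CN}(0,s_j^2)$ with $s_j^2=\sigma^2(M\hat\Sigma M^*)_{jj}/m$. In general $W$ and $R$ are dependent.

Fix a component $j$. A \emph{rule} computes a radius $\tilde r\in[0,\infty]$ from i.i.d.\ calibration data $(b^{(i)},x^{(i)})_{i=1}^l$ and possibly independent randomness. It is \emph{valid} if, for every $\Q$, a new sample satisfies $\PP(|Z_j|\le\tilde r)\ge1-\alpha$. The radius of \cite[Theorem 2]{hoppe} is
\begin{equation}\label{eq:hoppe}
r^{\rm H}=s_j\sqrt{\log\frac1{\gamma\alpha}}+\hat S_j+\sqrt{\frac{l^2-1}{l^2(1-\gamma)\alpha-l}}\;(\hat\sigma_R)_j,\qquad 0<\gamma<1-\frac1{l\alpha},
\end{equation}
where $\hat S_j$ and $(\hat\sigma_R)_j$ are the sample mean and standard deviation of the $|R_j^{(i)}|$. Its coverage is proved for $l\alpha>1$ and remainders of finite variance.

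To measure sharpness, define the miscoverage curves and their quantiles by
\[
F_x(r)=\PP_\varepsilon\big(|Z_j(x,\varepsilon)|>r\big),\qquad F(r)=\E_{x\sim\Q}F_x(r),\qquad q(\beta)=\inf\{r\ge0:F(r)\le\beta\}.
\]
The \emph{oracle radius} $q(\alpha)$ is the shortest fixed radius with coverage $1-\alpha$ under $\Q$. We call $\Q$ \emph{regular} if the law of $|Z_j|$ has no atoms, so that $F(q(\beta))=\beta$ for $0<\beta<1$. For regular $\Q$, the \emph{coverage error} of a rule is
\[
\err(\tilde r)=\big(\E(F(\tilde r)-\alpha)^2\big)^{1/2}.
\]
It measures the distance to the oracle radius on the quantile scale. Indeed, for $0<t<\min\{\alpha,1-\alpha\}$, Markov's inequality gives $q(\alpha+t)<\tilde r<q(\alpha-t)$ with probability at least $1-\err(\tilde r)^2/t^2$.

Since the noise law is known, each calibration signal can be measured again in simulation. With $K$ independent noise vectors per signal, put
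\begin{equation}\label{eq:curves}
L_i(r)=\frac1K\sum_{\nu=1}^K\one\big\{|Z_j(x^{(i)},\varepsilon^{(i,\nu)})|>r\big\}.
\end{equation}
For $K=1$ the given data suffice, and $K=\infty$ means $L_i=F_{x^{(i)}}$. In all cases $\E L_i=F$. The difficulty of calibration will be governed by the \emph{dispersions}
\begin{equation}\label{eq:v}
v^2=\sup_{r:\,F(r)\le2\alpha}\Var L_1(r),\qquad v_0^2=\Var L_1(q(\alpha)),
\end{equation}
which satisfy $v_0\le v\le\sqrt{2\alpha}$. Finally, let $\bar L=\frac1l\sum_iL_i$ and $\hat q(\beta)=\inf\{r\ge0:\bar L(r)\le\beta\}$, with $\inf\emptyset=\infty$. The plug-in radius $\hat q(\alpha)$ is not valid in general. The CRC radius
\begin{equation}\label{eq:crc}
r^{\rm CRC}=\inf\Big\{r\ge0:\sum_{i=1}^lL_i(r)+1\le(l+1)\alpha\Big\}=\hat q\Big(\alpha-\frac{1-\alpha}l\Big)
\end{equation}
is valid \cite{crc,lee}.

\textbf{Related Works.} \textit{Debiased estimators.} The intervals in \cite{zhang,javanmard,vandegeer} are asymptotic and hold for fixed sparse signals. The data-driven correction of \cite{hoppe} is non-asymptotic, applies to any estimator and holds on average over $\Q$. Our guarantee is of the latter kind.

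\textit{Conformal calibration.} The coverage of split conformal prediction given the data has a beta law \cite{wilks,vovk12}. For grouped data, $\hat q(\alpha)$ is the pooling method of Dunn, Wasserman and Ramdas \cite{dunn}. Lee, Barber and Willett \cite{lee} obtained \eqref{eq:crc} for groups and repeated measurements, and \eqref{eq:curves} is an instance of their setting. High-probability risk control \cite{bates} was applied to pixelwise intervals in \cite{im2im}.

\textit{Sharper risk control.} The closest work is that of Bai and Ramdas \cite{bai}. They start from envelope CRC \cite{yeh}, which replaces the constant $1$ in \eqref{eq:crc} by a known bound on the loss, and redistribute the unused risk by a search over all possible test points. Their rules are deterministic, valid under exchangeability and never larger than $r^{\rm CRC}$ \cite[Theorem 3.2]{bai}. Angelopoulos \cite{nonmono} bounds the necessary correction by a stability parameter, which is either bounded under additional assumptions or estimated by the bootstrap without a finite-sample guarantee. The Bernstein-type correction of \cite{aldirawi} uses the variance but keeps a term of order at least $1/l$.

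\textit{Techniques.} Checking validity through the sum of held-out losses is standard; see \cite{nonmono} and \cite[Lemma 3.1]{bai}. Comparing two points through a fit that omits both is the device behind the jackknife+ \cite{jackknife}. We also use a stopping argument of Hoffmann-J{\o}rgensen \cite{hj} and the change of measure of Chapman and Robbins \cite{cr}. To our knowledge, the rule below, its validity and the optimal rate are new.

\section{Data-Driven Confidence Intervals of Optimal Length}\label{sec:main}

Write $f_i=L_i-\alpha$ and $t_+=\max\{t,0\}$. For each $k$, we compute the plug-in radius without signal $k$ and record by how much signal $k$ exceeds the level $\alpha$ there:
\begin{equation}\label{eq:rho}
\rho_k=\inf\Big\{r\ge0:\sum_{i\ne k}f_i(r)\le0\Big\},\qquad u_k=f_k(\rho_k)_+ .
\end{equation}
These observed excesses replace the worst case in \eqref{eq:crc}. For a parameter $\kappa\ge2$, let
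\[
\psi(u)=\min\{\kappa u,\ (1+1/\kappa)(1-\alpha)\},
\]
and define
\begin{equation}\label{eq:rule}
\hat r=\inf\Big\{r\ge0:\ \sum_{i\ne k}f_i(r)+f_k(r)_++\psi(u_k)\le0\ \text{ for all }k=1,\dots,l\Big\}.
\end{equation}
Algorithm \ref{alg} summarizes the procedure.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:background}, let $\Q$ and $\hat X$ be arbitrary. Let $\alpha\in(0,1)$, $(l+1)\alpha\ge1$, $K\in\mathbb N\cup\{\infty\}$ and $\kappa\ge2$.
\begin{enumerate}
\item[(i)] The region $C_j(\alpha)=\{z\in\CC:|(\hat x^u)_j^{(l+1)}-z|\le\hat r\}$ satisfies
\[
\PP\big(x_j^{(l+1)}\in C_j(\alpha)\big)\ge1-\alpha .
\]
\item[(ii)] For every calibration set,
\[
\hat q(\alpha)\le\hat r\le\hat q\Big(\alpha-\frac{1+1/\kappa}{l}\Big).
\]
If $l\ge2$ and $L_1=\dots=L_l$, then $\hat r=\hat q(\alpha)$.
\item[(iii)] If $\Q$ is regular and $l\ge4$, then, with an absolute constant $C$,
\begin{equation}\label{eq:rate}
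\err(\hat r)\le C\kappa\,\frac{v}{\sqrt l}.
\end{equation}
Moreover, $\sqrt l\,\err(\hat r)\to v_0$ as $l\to\infty$ with everything else fixed.
\end{enumerate}
\end{theorem}

Part (i) is the conclusion of \cite[Theorem 2]{hoppe}, without a moment assumption and for a slightly larger range of $l$. By (ii), the correction never exceeds $(1+1/\kappa)/l$, which is close to the amount $(1-\alpha)/l$ that CRC always pays. Part (iii) contains the improvement. The bound is never worse in order than the rate $\sqrt{\alpha/l}$ of split conformal prediction, and it \emph{vanishes with $v$ when $l$ is fixed}. The proof is in Appendix \ref{app:proofs}, and Appendix \ref{app:discussion} contains further comments.

\begin{algorithm}[t]
\caption{Confidence Region with an Adaptive Correction}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\hat X$, $A$, $M$, $\sigma$, signals $(x^{(i)})_{i=1}^l$, new measurement $b$, component $j$, parameters $\alpha,K,\kappa$
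\State Compute the curves $L_1,\dots,L_l$ by \eqref{eq:curves}.
\For{$k=1,\dots,l$}
\State Compute the radius $\rho_k$ and the excess $u_k$ by \eqref{eq:rho}.
\EndFor
\State Compute $\hat r$ by \eqref{eq:rule} and $\hat x^u=\hat X(b)+\frac1mMA^*(b-A\hat X(b))$.
\State \textbf{Output:} $C_j(\alpha)=\{z\in\CC:|\hat x^u_j-z|\le\hat r\}$
\end{algorithmic}
\end{algorithm}

\section{Confidence Intervals in High Dimensions}\label{sec:highdim}

The dispersion is small if the remainder is small. It can also be small for large remainders if coverage is averaged over many components, as in the hit rates reported in \cite{hoppe}. In this section we assume $s_j>0$ for all $j$.

Let $T(x)\subset\{1,\dots,N\}$ be a nonempty set that depends measurably on $x$, for example all components or the support of a nonzero signal. The \emph{pooled curves}
\begin{equation}\label{eq:pooled}
L_i(r)=\frac1{|T(x^{(i)})|}\sum_{j\in T(x^{(i)})}\one\big\{|Z_j(x^{(i)},\varepsilon^{(i)})|>rs_j\big\}
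\end{equation}
need only one reconstruction per signal. For them we put $F=\E L_1$ and define $q$, $v$, $v_0$, $\err$ and $\hat r$ as before. Regularity now means that $F$ is continuous with $F(0)=1$.

\begin{theorem}\label{thm:highdim}
Let $(l+1)\alpha\ge1$.
\begin{enumerate}
\item[(i)] For the curves \eqref{eq:curves} and every $t>0$,
\[
v\le t+\PP(|R_j|>ts_j)^{1/2}+\sqrt{2\alpha/K}.
\]
\item[(ii)] For the pooled curves \eqref{eq:pooled}, the discs with centers $\hat x^u_j$ and radii $\hat rs_j$ cover an expected fraction at least $1-\alpha$ of the components in $T(x^{(l+1)})$, for every $\Q$. Parts (ii) and (iii) of Theorem \ref{thm:main} remain true.
\item[(iii)] Pool over all components. If $Z$ is a centered, circularly symmetric complex Gaussian vector with positive variances and correlation matrix $\Gamma$, then
\[
v\le\frac{\|\Gamma\|_F}{2N}\le\frac12\sqrt{\frac{\|\Gamma\|_{2\to2}}N}.
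\]
\item[(iv)] Pool over all components. Suppose that $(Z_j/s_j)_{j=1}^N$ is a $\Lambda$-Lipschitz function of a real standard Gaussian vector, in the Euclidean norms, and that $F$ is $D$-Lipschitz with $F(0)=1$. Then $v\le3(\Lambda^2D^2/N)^{1/3}$.
\end{enumerate}
\end{theorem}

Fix $l\ge\max\{4,1/\alpha-1\}$ and consider a sequence of regular problems. If $R_j/s_j\to0$ in probability, as in the theory of the debiased LASSO, and $K\to\infty$, then (i) and \eqref{eq:rate} give $\hat r/s_j\to\sqrt{\log(1/\alpha)}$ in probability. The classical radius is thus recovered from a fixed calibration set.

Parts (iii) and (iv) allow a large remainder. If $\|\Gamma\|_{2\to2}$ is bounded, the coverage error is $O((lN)^{-1/2})$, as if all $lN$ pixels were independent samples. The Lipschitz condition on $Z$ in (iv) holds for some $\Lambda$ when $\hat X$ is Lipschitz, as unrolled ISTA is, and $x$ is a Lipschitz image of a Gaussian vector. Examples are sparse signals obtained by soft thresholding and the outputs of Lipschitz generative networks. The error then tends to zero provided $\Lambda D=o(\sqrt N)$. These assumptions affect only the length of the intervals. If they fail, the coverage guarantee still holds.

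\section{Sharpness and Comparison}\label{sec:sharp}

In this section we consider one component and take $K=\infty$, so that $v$ and $v_0$ depend only on the model and on $\Q$.

\subsection{Lower Bounds for Every Valid Radius}

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/5$.
\begin{enumerate}
\item[(i)] In any model, let $\Q$ be regular with $v_0>0$, and let $\theta=\|F_x(q(\alpha))-\alpha\|_{L^\infty(\Q)}/(v_0\sqrt l)$. If $\theta\le1$, every valid rule satisfies
\[
\err(\tilde r)\ge\frac{v_0}{(1+\theta)\sqrt{el}} .
\]
\item[(ii)] There is a model with the following property. Whenever $(l+1)\alpha\ge1$ and $0<w\le\sqrt{2\alpha}$, there is a regular $\Q$ with $v\le w$ at which every valid rule has $\err(\tilde r)\ge w/(28\sqrt l)$.
\item[(iii)] In any model in which $\ker A$ contains a vector $h$ with $h_j\ne0$, let $(l+1)\alpha<1$. Then every valid rule has $\err(\tilde r)>0$ at every regular $\Q$, even if $v=0$.
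\end{enumerate}
\end{theorem}

By (ii), the bound \eqref{eq:rate} with $\kappa=2$ is minimax optimal up to an absolute constant over the whole range of $v$ and $l$. By (iii), the condition $(l+1)\alpha\ge1$ cannot be relaxed by even one sample. Part (i) applies to each individual distribution. As $l\to\infty$, even a valid rule designed for that distribution gains at most a factor $\sqrt e$ over $\hat r$. The proofs of (i) and (ii) use only the overcoverage $(\alpha-F(\tilde r))_+$, so they are lower bounds on excess length.

\subsection{Comparison with Earlier Radii}\label{sec:compare}

\begin{theorem}\label{thm:earlier}
Let $0<\alpha\le1/5$ and $(l+1)\alpha>1$. In (i)--(iii), the model and the regular distribution $\Q$ are arbitrary.
\begin{enumerate}
\item[(i)] If $|R_j|$ has finite variance and $\gamma$ is fixed, then $\liminf_{l\to\infty}\err(r^{\rm H})\ge(1-\gamma)^2\alpha^2/2$.
\item[(ii)] The split conformal radius, which is the $\lfloor(l+1)\alpha\rfloor$-th largest of the $l$ observed errors $|Z_j|$, has $\err^2\ge\alpha(1-\alpha)/(2l+4)$.
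\item[(iii)] $\err(r^{\rm CRC})^2\ge(1-\alpha)^2/(4l^2)-v^2/l$.
\item[(iv)] Put $\beta=((l+1)\alpha-1)/(l-1)$. There are a model and a regular $\Q$ with $v=0$, and hence $\err(\hat r)=0$, at which every valid rule that never exceeds $r^{\rm CRC}$ has $\err(\tilde r)\ge\beta^2/(8l)$. If the rule is also a deterministic function of the signals and is valid for all exchangeable signals, then
\[
\err(\tilde r)\ge\frac{1-2\alpha}{l-1}.
\]
\end{enumerate}
\end{theorem}

By (iii), CRC loses an unbounded factor against $\hat r$ whenever $v\sqrt l\to0$. The proof of (iii) also applies to the pooled curves. The last bound in (iv) covers envelope CRC and every iterate of the recertification of \cite{bai}, applied to the losses $F_x(r)$. It also shows that an optimal rule has to be larger than CRC on some calibration sets.

For a concrete comparison, let $s_j>0$ and $R_j=0$ almost surely. Then $L_i(r)=e^{-r^2/s_j^2}$, and
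\[
\inf_\gamma r^{\rm H}=s_j\sqrt{\log\frac1{\alpha-1/l}},\qquad
r^{\rm CRC}=s_j\sqrt{\log\frac1{\alpha-(1-\alpha)/l}},\qquad
\hat r=s_j\sqrt{\log\frac1\alpha}=q(\alpha).
\]
These formulas give Table \ref{tab}.

\section{Final Remarks}

We determined how accurately a distribution-free confidence radius can be calibrated from $l$ signals. The optimal coverage error is of order $v/\sqrt l$, and one explicit rule attains it for all estimators and all regular signal distributions.

The result has some limits. As in \cite{hoppe}, coverage holds on average over the new signal and the calibration data. Optimality refers to radii that do not depend on the new measurement, and the comparisons are in mean square, not for every calibration set. The gain over CRC concerns the regime $v\sqrt l\ll1$. For a fixed distribution with $v_0>0$ and $l\to\infty$, the two rules agree to first order. We have not optimized the constant in \eqref{eq:rate} or run experiments. Finding the best constant and measuring $v$ on MRI data are natural next steps.

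\begin{thebibliography}{99}

\bibitem{aldirawi} T. Aldirawi, Y. Li and W. Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

\bibitem{nonmono} A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal risk control. \emph{ICLR}, 2024. arXiv:2208.02814.

\bibitem{im2im} A. N. Angelopoulos et al. Image-to-image regression with distribution-free uncertainty quantification and applications in imaging. \emph{ICML}, 2022.

\bibitem{bai} T. Bai and A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821, 2026.

\bibitem{jackknife} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.}, 49(1):486--507, 2021.

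\bibitem{bates} S. Bates, A. N. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{J. ACM}, 68(6), 2021.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cr} D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, 22(4):581--586, 1951.

\bibitem{dunn} R. Dunn, L. Wasserman and A. Ramdas. Distribution-free prediction sets for two-layer hierarchical models. \emph{J. Amer. Statist. Assoc.}, 118:2491--2502, 2023.

\bibitem{hj} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52:159--186, 1974.

\bibitem{hoppe} F. Hoppe, C. Mayrink Verdun, H. Laus, F. Krahmer and H. Rauhut. Non-asymptotic uncertainty quantification in high-dimensional learning. \emph{NeurIPS}, 2024. arXiv:2407.13666.

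\bibitem{javanmard} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909, 2014.

\bibitem{lee} Y. Lee, R. F. Barber and R. Willett. Distribution-free inference with hierarchical data. arXiv:2306.06342, 2023.

\bibitem{vandegeer} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42(3):1166--1202, 2014.

\bibitem{vovk12} V. Vovk. Conditional validity of inductive conformal predictors. \emph{ACML}, 2012.

\bibitem{vovkbook} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{wilks} S. S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.}, 12(1):91--96, 1941.

\bibitem{yeh} C. Yeh, N. Christianson, A. Wierman and Y. Yue. Conformal risk training: End-to-end optimization of conformal risk control. \emph{NeurIPS}, 2025.

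\bibitem{zhang} C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76(1):217--242, 2014.

\end{thebibliography}

\newpage
\appendix

\noindent\textbf{Supplementary material.} Appendix \ref{app:discussion} comments on the use of Theorem \ref{thm:main}. Appendix \ref{app:proofs} proves Theorems \ref{thm:main}--\ref{thm:earlier} in the order in which they were stated.

\section{Further Discussion of the Main Result}\label{app:discussion}

\textbf{General losses:} Call $L:[0,\infty]\to[0,1]$ a \emph{curve} if it is nonincreasing and right-continuous, with $L(r)\to L(\infty)=0$ as $r\to\infty$. The proof of Theorem \ref{thm:main} uses only that the $L_i$ are i.i.d.\ random curves with mean $F$. It therefore applies to non-Gaussian noise, to errors divided by a scale computed from $b$, and to other risk control problems with such losses. The inequality $\E L_{l+1}(\hat r)\le\alpha$ needs only exchangeability.

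\textbf{Choice of parameters:} A larger $\kappa$ lowers the worst-case correction and raises the constant in \eqref{eq:rate}. By Theorem \ref{thm:main}(ii), the radius is always finite if $l\alpha>1+1/\kappa$. Below that size it may be infinite when the calibration signals disagree. Using $K$ noise draws in place of the exact average increases $v^2$ by at most $2\alpha/K$. The same $lK$ reconstructions serve all components, and the infima in \eqref{eq:rho} and \eqref{eq:rule} can be found by bisection over the sorted errors.

\textbf{Combination with recertification:} The proof of \eqref{eq:rate} applies to every radius between $\max_k\rho_k$ and $\hat r$. One may therefore apply the recertification of \cite{bai} to $\hat r$ and take the maximum of the result and $\max_k\rho_k$. This preserves both validity and the optimal rate.

\section{Proofs}\label{app:proofs}

Throughout, $C$ denotes an absolute constant that may change from line to line. The constraints in \eqref{eq:rho} and \eqref{eq:rule} are nonincreasing and right-continuous in $r$. Hence a finite $r$ is feasible if and only if it is at least the corresponding infimum.

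Validity rests on the following deterministic inequality.

\begin{lemma}\label{lem:loo}
Let $L_1,\dots,L_{l+1}$ be curves and $(l+1)\alpha\ge1$. Let $r_i$ be the radius \eqref{eq:rule} computed from all curves except $L_i$. Then $\sum_{i=1}^{l+1}L_i(r_i)\le(l+1)\alpha$.
\end{lemma}

\begin{proof}
The rule is symmetric, so we may relabel the curves such that $r_1\le r_2\le\dots\le r_{l+1}$. If $r_2=\infty$, the sum equals $L_1(r_1)\le1\le(l+1)\alpha$. Assume $r_2<\infty$ and put
\[
G=\sum_{i\ge3}f_i,\qquad\rho=\inf\{r\ge0:G(r)\le0\},\qquad a=f_1(\rho)_+,\qquad c=f_2(\rho)_+ .
\]
Leaving out curve $2$ in the computation of $r_1$ and leaving out curve $1$ in the computation of $r_2$ lead to the same radius $\rho$ in \eqref{eq:rho}. The two corresponding constraints in \eqref{eq:rule} read
\begin{equation}\label{eq:two}
G(r_1)+f_2(r_1)_++\psi(c)\le0,\qquad G(r_2)+f_1(r_2)_++\psi(a)\le0 .
\end{equation}
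In particular $G(r_1)\le0$, so $\rho\le r_1\le r_2$. Therefore $f_1(r_1)\le a$ and $f_2(r_2)\le c$. By monotonicity,
\[
S:=\sum_{i=1}^{l+1}f_i(r_i)\le a+f_2(r_2)+G(r_2).
\]
Replacing $r_2$ by $r_1$ on the right and using the first inequality in \eqref{eq:two} gives $S\le a-\psi(c)$. Using the second inequality directly gives $S\le a+c-\psi(a)$.

Recall that $a\le1-\alpha$. If $a\le\kappa c$, then $a\le\psi(c)$, and the first bound gives $S\le0$. Otherwise $a+c\le(1+1/\kappa)a\le\psi(a)$, because $1+1/\kappa\le\kappa$, and the second bound gives $S\le0$.
\end{proof}

The next lemma is a version of the argument in \cite{hj}. It avoids the logarithmic loss that Chebyshev's inequality would cause in \eqref{eq:rate}.

\begin{lemma}\label{lem:hj}
Let $\xi_1,\dots,\xi_l$ be independent and centered with variances at most $v^2$, and let $\xi^*=\max_i(\xi_i)_+$. For every $y>0$,
\[
\PP\Big(\max_k\sum_{i\ne k}\xi_i>\xi^*+3y\Big)\le\Big(\frac{4lv^2}{y^2}\Big)^2 .
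\]
\end{lemma}

\begin{proof}
Call a block of consecutive indices \emph{heavy} if its sum exceeds $y$. Suppose that there are no two disjoint heavy blocks. Cut any heavy block after the first index at which its running sum exceeds $y$. The first piece is heavy with sum at most $y+\xi^*$, so the rest has sum at most $y$. Thus every block has sum at most $\xi^*+2y$. At most one of $\{1,\dots,k-1\}$ and $\{k+1,\dots,l\}$ is heavy, and hence $\sum_{i\ne k}\xi_i\le\xi^*+3y$ for every $k$.

A heavy block forces a partial sum of modulus greater than $y/2$. By Kolmogorov's maximal inequality, this has probability at most $p=4lv^2/y^2$. Let $\tau$ be the smallest right endpoint of a heavy block. The event $\{\tau=k\}$ depends only on $\xi_1,\dots,\xi_k$. On this event, two disjoint heavy blocks force a heavy block within $\{k+1,\dots,l\}$, which is an independent event of probability at most $p$. Summing over $k$ gives the bound $p^2$.
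\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $L_{l+1}$ be the curve of the new signal. By independence, exchangeability and Lemma \ref{lem:loo},
\[
\PP\big(x_j^{(l+1)}\notin C_j(\alpha)\big)=\E F(\hat r)=\E L_{l+1}(r_{l+1})=\frac1{l+1}\E\sum_{i=1}^{l+1}L_i(r_i)\le\alpha .
\]

(ii) We have $f_k\le(f_k)_+\le f_k+\alpha$ and $\alpha+\psi(u_k)\le1+1/\kappa$. Thus the left side of each constraint in \eqref{eq:rule} lies between $\sum_if_i(r)$ and $\sum_if_i(r)+1+1/\kappa$, which proves both inequalities. If all curves coincide and $l\ge2$, then $\rho_k=\hat q(\alpha)$ and $u_k=0$, so $\hat q(\alpha)$ is feasible.

(iii) The assumptions imply $l\alpha\ge4/5$. Let $f^*=\max_i|f_i(q(\alpha))|$ and $u^*=\max_ku_k$. Since $f_i(q(\alpha))$ is centered, $\E(f^*)^2\le lv^2$. For $t>0$ and $y=(l-2)t/6$, the probability in Lemma \ref{lem:hj} is at most
\[
B(t)=\min\{1,(t_0/t)^4\},\quad\text{where } t_0=\frac{12v\sqrt l}{l-2}\quad\text{and}\quad\int_0^\infty2tB(t)\,dt=2t_0^2\le\frac{Cv^2}l .
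\]

\emph{Step 1: Undercoverage.} Let $Y=(F(\rho_1)-\alpha)_+$, so that $Y\le1-\alpha$. We show that
\begin{equation}\label{eq:Y}
\E Y^2\le Cv^2/l .
\end{equation}
For $0<t<1-\alpha$, the variables $\xi_i=t-f_i(q(\alpha+t))$ are independent and centered. If $Y>t$, then $\rho_1<q(\alpha+t)$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:event}
\sum_{i\ne1}\xi_i\ge(l-1)t .
\end{equation}
Since $q(\alpha+t)\le q(\alpha)$, monotonicity gives $\xi^*\le t+f^*$. For $t\le\alpha$ the variances are at most $v^2$. Outside an event of probability $B(t)$, inequality \eqref{eq:event} then implies $(l-1)t\le t+f^*+(l-2)t/2$. Hence $\PP(Y>t)\le\PP(2f^*\ge(l-2)t)+B(t)$, and
\[
\int_0^\alpha2t\,\PP(Y>t)\,dt\le\frac{4lv^2}{(l-2)^2}+2t_0^2\le\frac{Cv^2}l .
\]
This proves \eqref{eq:Y} if $\alpha\ge1/2$. Let $\alpha<1/2$. For $t=\alpha$ we have $\xi^*\le2\alpha$. With $y=(l-3)\alpha/4$ this gives $\xi^*+3y<(l-1)\alpha$, so \eqref{eq:event} and Lemma \ref{lem:hj} yield
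\[
\PP(Y>\alpha)\le\Big(\frac{Cv^2}{l\alpha^2}\Big)^2 .
\]
A sum $S$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies the Chernoff bound $\PP(S\le\mu-z)\le e^{-z^2/(2\mu)}$ for $z>0$. For $\alpha\le t<1-\alpha$, we apply it to \eqref{eq:event} with $\mu=(l-1)(\alpha+t)$ and $z=(l-1)t$, and obtain $\PP(Y>t)\le e^{-(l-1)t/4}$. The geometric mean of the last two bounds gives
\[
\int_\alpha^\infty2t\,\PP(Y>t)\,dt\le\frac{Cv^2}{l\alpha^2}\int_0^\infty2te^{-(l-1)t/8}\,dt\le\frac{Cv^2}{l(l\alpha)^2}\le\frac{Cv^2}l .
\]
This proves \eqref{eq:Y}. Since $\hat r\ge\rho_1$, we also have $(F(\hat r)-\alpha)_+\le Y$.

\emph{Step 2: The excesses.} We have $u_1\le|L_1(\rho_1)-F(\rho_1)|+Y$, and $\rho_1$ is independent of $L_1$. If $F(r)\le2\alpha$, then $\Var L_1(r)\le v^2$. Otherwise $\Var L_1(r)\le F(r)\le2(F(r)-\alpha)^2/\alpha$. Conditioning on $\rho_1$, and using \eqref{eq:Y} and $l\alpha\ge4/5$, we get
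\[
\E u_1^2\le2v^2+(4/\alpha+2)\,\E Y^2\le Cv^2 .
\]
By symmetry, $\E(u^*)^2\le Clv^2$.

\emph{Step 3: Overcoverage.} Let $Y'=(\alpha-F(\hat r))_+$, so that $Y'\le\alpha$. Fix $0<t<\alpha$ and put $r=q(\alpha-t)$. If $Y'>t$, then $r<\hat r$, so the constraint in \eqref{eq:rule} fails at $r$ for some $k$. If $r<\rho_k$, then $\sum_{i\ne k}f_i(r)>0$. If $r\ge\rho_k$, then $f_k(r)_+\le u_k$. In both cases,
\[
\sum_{i\ne k}f_i(r)+(\kappa+1)u^*>0 .
\]
The variables $\xi_i=f_i(r)+t$ are independent and centered with variances at most $v^2$. Since $r\ge q(\alpha)$, they satisfy $\xi^*\le t+f^*$. By Lemma \ref{lem:hj}, outside an event of probability $B(t)$ the last display implies
\[
(l-1)t<t+f^*+(l-2)t/2+(\kappa+1)u^* .
\]
Thus $\PP(Y'>t)\le\PP\big(2f^*+2(\kappa+1)u^*>(l-2)t\big)+B(t)$. Integrating against $2t\,dt$ and using Step 2,
\[
\E(Y')^2\le\frac{4\,\E(f^*+(\kappa+1)u^*)^2}{(l-2)^2}+2t_0^2\le\frac{C\kappa^2v^2}l .
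\]
Together with Step 1, this proves \eqref{eq:rate}.

\emph{Step 4: The limit.} Put $T_l=\sqrt l(F(\hat r)-\alpha)$. For $z\in\mathbb R$ with $0<\alpha+z/\sqrt l<1$, let $r_z=q(\alpha+z/\sqrt l)$. Part (ii) gives
\begin{equation}\label{eq:incl}
\{\bar L(r_z)\le\alpha-2/l\}\subset\{T_l\ge z\},\qquad\{T_l>z\}\subset\{\bar L(r_z)\le\alpha\}.
\end{equation}
The difference $L_1(r_z)-L_1(q(\alpha))$ has constant sign and modulus at most $1$, so its variance is at most $|z|/\sqrt l$. The central limit theorem at $q(\alpha)$ therefore shows that $\sqrt l(\bar L(r_z)-\alpha)$ converges in law to $\mathcal N(z,v_0^2)$. By \eqref{eq:incl} for $z\ne0$, the law of $T_l$ converges to $\mathcal N(0,v_0^2)$.

Hoeffding's inequality and \eqref{eq:incl} also give $\PP(|T_l|>z)\le2e^{-2(z-1)^2}$ for $z\ge1$ and $l\ge4$. Here, if $\alpha\pm z/\sqrt l\notin(0,1)$, the corresponding tail event is empty. Hence $T_l^2$ is uniformly integrable, and $\E T_l^2\to v_0^2$.
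\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:highdim}]
(i) The function $G(r)=\PP(|W_j|>r)=\exp(-r_+^2/s_j^2)$ is $(1/s_j)$-Lipschitz on $\mathbb R$, and $W_j$ is independent of $x$. The triangle inequality gives
\[
|F_x(r)-G(r)|\le t+\PP(|R_j|>ts_j\mid x).
\]
Hence the standard deviation of $F_x(r)$ is at most $t+\PP(|R_j|>ts_j)^{1/2}$. The law of total variance gives $\Var L_1(r)\le\Var F_x(r)+F(r)/K$, and the claim follows.

(ii) The functions \eqref{eq:pooled} are i.i.d.\ curves, and $L_{l+1}(\hat r)$ is the fraction of missed components. The proof of Theorem \ref{thm:main} applies without change.

(iii) Let $I_j=\one\{|Z_j|>rs_j\}$. After scaling and multiplication by a phase, $Z_j$ and $Z_k$ become standard Gaussian vectors in $\mathbb R^2$ with cross-covariance $|\Gamma_{jk}|I_{2\times2}$. Their orthonormal Hermite polynomials of total degree $n$ then have correlation $|\Gamma_{jk}|^n$ if they have the same index, and are uncorrelated otherwise. The centered indicators are even functions, so only degrees $n\ge2$ occur in their expansions. By the Cauchy--Schwarz inequality, $|\operatorname{Cov}(I_j,I_k)|\le|\Gamma_{jk}|^2/4$. Summing gives $\Var L_1(r)\le\|\Gamma\|_F^2/(4N^2)$. Finally, $\|\Gamma\|_F^2\le\|\Gamma\|_{2\to2}\operatorname{tr}\Gamma=N\|\Gamma\|_{2\to2}$.

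(iv) Fix $r\ge0$ and $\eta>0$. Let $h_+$ rise linearly from $0$ to $1$ on $[r-\eta,r]$, let $h_-$ do so on $[r,r+\eta]$, and extend both by constants. Put $H_\pm=\frac1N\sum_jh_\pm(|Z_j|/s_j)$. Then $H_-\le L_1(r)\le H_+$ and $|\E H_\pm-F(r)|\le D\eta$.

Let $n_\pm$ count the $j$ for which $|Z_j|/s_j$ lies in the respective closed interval, so that $\E n_\pm\le ND\eta$. The other summands are locally constant as functions of the Gaussian vector. The Cauchy--Schwarz inequality therefore gives $\|\nabla H_\pm\|_2^2\le\Lambda^2n_\pm/(N\eta)^2$ almost everywhere. The Gaussian Poincar\'e inequality $\Var H\le\E\|\nabla H\|_2^2$ for Lipschitz $H$ \cite{blm} yields $\Var H_\pm\le\Lambda^2D/(N\eta)$. Since $|L_1(r)-F(r)|\le\max_\pm|H_\pm-\E H_\pm|+D\eta$, we obtain
\[
v\le\sqrt{\frac{2\Lambda^2D}{N\eta}}+D\eta .
\]
Choose $D\eta=(\Lambda^2D^2/N)^{1/3}$.
\end{proof}

Two of the remaining statements use the following model.

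\textbf{The circle model.} Let $m=1$, $N=2$, $A=(1,1)$, $M=I_{2\times2}$ and $j=1$. Set $\hat X(b)=(g(b),b-g(b))$, where $g(b)=\exp(\mathrm i\arg(b)/4)$ and $\arg b\in[0,2\pi)$. Since $A\hat X(b)=b$, we have $\hat x^u=\hat X(b)$. We identify $a\ge0$ with the signal $(a,-a)$. For this signal $b=\varepsilon$, and
\[
|Z_1|^2=1+a^2-2a\cos\vartheta,\qquad\vartheta\text{ uniform on }[0,\pi/2).
\]
Thus $|Z_1|$ has no atoms if $a>0$. Moreover,
\begin{equation}\label{eq:circle}
F_0(r)=\one\{r<1\},\qquad F_1(2)=0,\qquad F_3(2)=1,\qquad F_a(1)=\tfrac2\pi\arcsin\tfrac a2\quad(0<a<2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $q=q(\alpha)$. Let $\Q'\ll\Q$ have the miscoverage curve $F'$, and let $\chi^2=\E_\Q(d\Q'/d\Q-1)^2$. Suppose that, for some $H>0$,
\begin{equation}\label{eq:H}
F'(q)-F'(r)\le H\,(\alpha-F(r))_+\qquad\text{for all }r\in[0,\infty].
\end{equation}
For $r\le q$ this is automatic. Validity under $\Q'$ means $\E'F'(\tilde r)\le\alpha$. The noise and the randomization have the same law under both distributions, so the likelihood ratio of the calibration data has second moment $(1+\chi^2)^l$. By the Cauchy--Schwarz inequality,
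\begin{equation}\label{eq:cr}
F'(q)-\alpha\le H\,\E'(\alpha-F(\tilde r))_+\le H(1+\chi^2)^{l/2}\err(\tilde r).
\end{equation}

(i) Let $d\Q'/d\Q=1+(F_x(q)-\alpha)/(v_0\sqrt l)$. This function has mean $1$ and takes values in $[0,1+\theta]$. As $F_x(q)-F_x(r)\ge0$ for $r\ge q$, condition \eqref{eq:H} holds with $H=1+\theta$. Furthermore, $F'(q)=\alpha+v_0/\sqrt l$ and $\chi^2=1/l$. Now apply \eqref{eq:cr}.

(ii) In the circle model, let $p=w^2/4\le\alpha/2$ and $\Q=(1-p)\delta_1+p\delta_3$. Then $\Q$ is regular and $v\le\sqrt p\le w$. Define $\Q'$ in the same way with $p'=p+\sqrt{p/l}$. Since $l\alpha\ge4/5$, we have $\sqrt{p/l}\le\alpha$. By \eqref{eq:circle}, $q<2$, $F_3(q)=1$ and $F_1(q)\le\alpha$. Hence
\[
\alpha+\tfrac45\sqrt{p/l}\le F'(q)=\alpha+\sqrt{p/l}\,(1-F_1(q))\le2\alpha .
\]
For $q\le r\le2$ we have $F'(q)-F'(r)=(1-p')(F_1(q)-F_1(r))\le\alpha-F(r)$. For $r>2$ we have $F(r)\le\alpha/2$, so $F'(q)-F'(r)\le2\alpha\le4(\alpha-F(r))$. Thus \eqref{eq:H} holds with $H=4$. Since $\chi^2=1/(l(1-p))\le2/l$, inequality \eqref{eq:cr} gives $\err(\tilde r)\ge w/(10e\sqrt l)\ge w/(28\sqrt l)$.

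(iii) Suppose that $\err(\tilde r)=0$ under $\Q$. Then $F(\tilde r)=\alpha$, and so $\tilde r<\infty$, almost surely. Since $Ah=0$, we have $Z_j(th,\varepsilon)=Z_j(0,\varepsilon)-th_j$. Hence $\pi_t=\E F_{th}(\tilde r)\to1$ as $t\to\infty$, where the calibration signals are drawn from $\Q$. Fix $t$ with $\pi_t>(l+1)\alpha$.

Under the mixture $(1-p)\Q+p\delta_{th}$, all calibration signals come from $\Q$ with probability $(1-p)^l$. The miscoverage is therefore at least
\[
(1-p)^l\big((1-p)\alpha+p\pi_t\big)=\alpha+p\big(\pi_t-(l+1)\alpha\big)+O(p^2).
\]
For small $p>0$ this exceeds $\alpha$, which contradicts validity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:earlier}]
(i) Let $\zeta=(1-\gamma)\alpha$, and let $\mu$ and $\sigma_R$ be the mean and standard deviation of $|R_j|$. By the strong law of large numbers, \eqref{eq:hoppe} converges almost surely to
\[
r_\infty=s_j\sqrt{\log(1/(\gamma\alpha))}+\mu+\sigma_R/\sqrt\zeta .
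\]
Cantelli's inequality gives $\PP(|R_j|>\mu+\sigma_R/\sqrt\zeta)\le\zeta/(1+\zeta)$. By a union bound, $F(r_\infty)\le\gamma\alpha+\zeta/(1+\zeta)\le\alpha-\zeta^2/2$. The claim follows from the continuity of $F$ and bounded convergence.

(ii) The values of $F$ at the $l$ observed errors are i.i.d.\ uniform. The miscoverage of the split conformal radius is their $k$-th smallest, where $k=\lfloor(l+1)\alpha\rfloor$. Its variance is $k(l+1-k)/((l+1)^2(l+2))$. It remains to use $\alpha/2\le k/(l+1)\le\alpha$.

(iii) Put $t=(1-\alpha)/(2l)<\alpha$ and $r=q(\alpha-t)$. By Chebyshev's inequality,
\[
\PP(r^{\rm CRC}\le r)=\PP(\bar L(r)\le\alpha-2t)\le\frac{v^2}{lt^2}.
\]
On the complementary event, $F(r^{\rm CRC})\le\alpha-t$. Hence $\err(r^{\rm CRC})^2\ge t^2-v^2/l$.

(iv) Let $d=\alpha-\beta=(1-2\alpha)/(l-1)$. In the circle model, choose $a\in(0,2)$ with $F_a(1)=\beta$, and let $\Q=\delta_a$. Then $\Q$ is regular and $v=0$. If the calibration signals belong to $\{0,a\}$ and at least one of them is $0$, then
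\[
\sum_iL_i(1)+1\le(l-1)\beta+1=(l+1)\alpha .
\]
On such data $\tilde r\le r^{\rm CRC}\le1$, and therefore $F_a(\tilde r)\ge\beta$.

Suppose first that the rule is deterministic and valid under exchangeability. Let $r_a$ be its value on $l$ copies of $a$. Applying validity to a uniformly random ordering of $l$ copies of $a$ and one copy of $0$ gives
\[
l\beta+\one\{r_a<1\}\le(l+1)\alpha=(l-1)\beta+1 .
\]
Since $\beta>0$, this forces $r_a\ge1$. Thus $F_a(r_a)\le\beta$ and $\err(\tilde r)\ge d$.

Now let the rule be randomized and valid only for i.i.d.\ data, and let $\eta$ be its error under $\delta_a$. On $l$ copies of $a$ we have $\E F_a(\tilde r)\ge\alpha-\eta$, and Markov's inequality gives $\PP(\tilde r\ge1)\le\eta^2/d^2$. Consider the distribution $(1-p)\delta_a+p\delta_0$ and put $\omega=(1-p)^l\ge1-lp$. The miscoverage is at least
\begin{align*}
(1-p)\big[\omega(\alpha-\eta)+(1-\omega)\beta\big]+p\omega\Big(1-\frac{\eta^2}{d^2}\Big)
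&\ge\alpha-p\alpha-\eta-lpd+p\Big(1-lp-\frac{\eta^2}{d^2}\Big)\\
&=\alpha-\eta+p\Big(\beta-lp-\frac{\eta^2}{d^2}\Big),
\end{align*}
where we used $1-\alpha-ld=\beta$. Suppose that $\eta<\beta^2/(8l)$. Since $d\ge3/(5l)$, we then have $\eta^2/d^2\le\beta/4$. For $p=\beta/(2l)$ the miscoverage is at least $\alpha-\eta+\beta^2/(8l)>\alpha$, which contradicts validity.
\end{proof}

\end{document}
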